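# The Limits of Polynomial Chaos with Independent Terms in Stochastic LQ Control: Lower Bounds and Exact Orders for Scalar Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou et al. (2023) approximate the optimal stationary pair of a stochastic linear–quadratic problem to Wasserstein accuracy $\delta$ by a polynomial chaos expansion with $O(\log(1/\delta))$ independent terms. We determine how far this number can be reduced. We assume a scalar disturbance and a diagonalizable closed loop whose eigenvalues satisfy a weak separation condition, which is automatic for rational data. Let $r$ and $s$ be the multiplicative ranks of the excited nonzero eigenvalues and of their ratios. For bounded disturbances with polynomially decaying characteristic function, the least number of terms has exact order $(\log(1/\delta))^{r/(r+1)}$ in the original basis. It has exact order $(\log(1/\delta))^{s/(s+1)}$ if the independent terms may have arbitrary laws. If $s\ge1$, no non-Gaussian disturbance of finite variance admits a smaller order than the latter, and for polynomially heavy tails the order $\log(1/\delta)$ cannot be improved at all.

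## 1. Introduction

Polynomial Chaos Expansions (PCE) describe a random vector by deterministic coefficients in a basis of polynomials of random germs. Ou et al. (2023) apply them to Linear–Quadratic (LQ) control with non-Gaussian disturbances. They identify the optimal stationary pair as a series with one germ for each past disturbance, and they show that truncation after $O(\log(1/\delta))$ germs gives Wasserstein error $\delta$. This metric only compares laws. Other coefficients, or other germs, might therefore do much better.

Related error bounds concern a prescribed approximation. Mühlpfordt et al. (2017) quantify $\mathcal L^2$ truncation errors of PCEs, and Barrera et al. (2025) give exponential Wasserstein bounds for stable autoregressions. Deshpande and Bhattacharya (2026) modify PCE coefficients so that two moments are exact. Best approximation has been studied for Gaussian mixtures, where Ma et al. (2024) obtain sharp orders from moment matching and low-rank moment matrices. For linear mixtures of independent sources, Kagan et al. (1973) prove qualitative uniqueness, while Anderson et al. (2014) construct different models with exponentially close laws. These works do not determine how many independent terms a given stationary law requires.

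We answer this question for scalar disturbances and diagonalizable closed loops with weakly separated eigenvalues (Assumptions 1 and 2). The answer depends on the multiplicative rank $r$ of the excited eigenvalues and the rank $s$ of their ratios. For $n$ generic eigenvalues, $r=n$ and $s=n-1$. With $L=\log(1/\delta)$, we prove the following exact orders.

| Disturbance | Truncation | Best coefficients | Best coefficients and germs |
|---|---|---|---|
| Bounded, polynomial Fourier decay | $L$ | $L^{r/(r+1)}$ | $L^{s/(s+1)}$ |
| Polynomial lower tail bound, $s\ge1$ | $L$ | $L$ | $L$ |

There are three contributions.

(i) For $s\ge1$, we prove lower bounds against independent terms with arbitrary laws. In particular, $o(L^{s/(s+1)})$ terms suffice only if the disturbance is Gaussian.

(ii) Under a condition on the cumulants, we prove the lower bound $L^{r/(r+1)}$ in the original basis.

(iii) For the disturbances in the first row, we construct approximations that attain both bounds.

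Section 2 fixes the setting. Sections 3 and 4 contain the lower bounds, and Section 5 the constructions. Section 6 treats the reactor example of Ou et al. and shows that the separation condition is needed. Section 7 concludes.

## 2. Preliminaries

### 2.1 Problem Statement

Consider
$$X_{k+1}=AX_k+BU_k+EW_k$$
with i.i.d. disturbances and stage cost $\mathbb E[X_k^\top QX_k+U_k^\top RU_k]$. Here $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. Let $K$ be the optimal gain, so that $\tilde A=A+BK$ is Schur stable. By Lemma 4 and Theorem 2 of Ou et al. (2023), the optimal stationary pair has the law of
$$\bar X=\bar x+\sum_{j\ge0}\tilde A^jE\,(W_j-\mathbb EW),\qquad \bar U=\bar u+K(\bar X-\bar x),\tag{1}$$
where $\bar x$ and $\bar u$ are deterministic.

**Definition 1 (Best approximation errors).** Let $e_{p,d}$ be the infimum of $\mathcal W_2((\bar X,\bar U),Y)$ over all
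$$Y=y+\sum_{i=1}^pC_iZ_i,\tag{2}$$
with deterministic $y,C_i$ and independent square-integrable $Z_i\in\mathbb R^d$ of arbitrary laws. Put $e_p=e_{p,1}$. Let $e_p^W$ be the infimum when the $Z_i$ are copies of $W$. Let $p(\delta)$ and $p^W(\delta)$ be the least $p\ge1$ with $e_p\le\delta$ and $e_p^W\le\delta$, respectively.

The joint bases of Ou et al. are unions of bases in independent germs. Hence (2) contains every PCE in such a basis with $p$ germs and $d$ nonconstant functions per germ, whatever the germ laws and polynomial degrees. The error $e_p^W$ refers to the basis of their truncation. Clearly $e_p\le e_p^W$.

### 2.2 Assumptions

The first assumption is in force throughout. Diagonalizability is also used in the error bound of Ou et al. (2023, Lemma 6).

**Assumption 1 (Setting).** The disturbance is scalar with finite positive variance, $\tilde A$ is diagonalizable over $\mathbb C$, and $\tilde AE\ne0$.

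We normalize $\mathbb EW=0$ and $\mathbb EW^2=1$. We write $\kappa_l$ for the cumulants of $W$, $\mu_l=\mathbb E|W|^l$, and $\varphi_Z$ for the characteristic function of $Z$. Positive constants $c,C$ may change from line to line. They depend only on the system, the law of $W$, and $d$. The symbol $\asymp$ means equality up to such factors, and $\mathbb N=\{1,2,\dots\}$.

Write $\tilde AE$ as a sum of eigenvectors for distinct eigenvalues $\lambda_1,\dots,\lambda_n$. These *excited* eigenvalues are nonzero and closed under conjugation. Put $\rho=\max_i|\lambda_i|<1$. The ranks of the following multiplicative groups are
$$r=\operatorname{rank}\langle\lambda_1,\dots,\lambda_n\rangle,\qquad s=\operatorname{rank}\langle\lambda_1/\lambda_n,\dots,\lambda_{n-1}/\lambda_n\rangle .$$
Then $r\ge1$ and $s\le r\le s+1$.

Truncating (1) after $p$ terms gives an error of at most $C\rho^p$. A comparison of centered $\mathcal L^2$ norms shows that this error is at least $c\rho^{2p}$. Truncation therefore needs $\asymp\log(1/\delta)$ terms.

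**Assumption 2 (Weak separation).** For all $\gamma\in\mathbb Z^n$ with $\lambda^\gamma\neq1$, we have $|\lambda^\gamma-1|\ge e^{-C|\gamma|}$, where $\lambda^\gamma=\prod_i\lambda_i^{\gamma_i}$ and $|\gamma|=\sum_i|\gamma_i|$.

This holds for almost every spectrum by the Borel–Cantelli lemma. It also holds whenever $A,B,Q,R$ have algebraic entries. In that case the unique positive semidefinite Riccati solution is algebraic, and so are the $\lambda_i$. Since $\lambda^\gamma-1$ lies in a fixed number field and has logarithmic height $O(|\gamma|)$, Liouville's inequality applies (Waldschmidt, 2000, Chapter 3).

**Assumption 3 (Nonvanishing cumulants).** $W$ has an exponential moment, and there is an infinite set $\Lambda\subset\mathbb N$ with bounded gaps such that $|\kappa_l|\ge c^l$ for all $l\in\Lambda+\Lambda$.

**Assumption 4 (Bounded disturbance with Fourier decay).** $W$ is bounded, and $|\varphi_W(t)|\le C(1+|t|)^{-a}$ for some $a\in(0,1)$.

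Uniform and beta laws satisfy Assumption 4. Gamma, Poisson and Laplace laws satisfy Assumption 3, as their explicit cumulants show. The next lemma shows in particular that Assumption 4 implies Assumption 3.

**Lemma 1 (Sub-Gaussian disturbances).** Every sub-Gaussian $W$ that is not Gaussian satisfies Assumption 3.

*Proof.* The function $M(z)=\mathbb Ee^{zW}$ is entire of order at most two. It has zeros, since otherwise Hadamard's theorem would make $W$ Gaussian. Let $\zeta_1,\dots,\zeta_N$ be the zeros of least modulus $\varrho$, with multiplicity, and put $\omega_i=\varrho/\zeta_i$. The function $M'/M-\sum_i(z-\zeta_i)^{-1}$ is analytic in a disc of radius greater than $\varrho$. Hence
$$\frac{\kappa_l\,\varrho^l}{(l-1)!}=-\sum_i\omega_i^l+o(1).$$
Torus rotations are uniformly recurrent, so $\Lambda=\{l:\max_i|\omega_i^l-1|<1/4\}$ is infinite with bounded gaps. For $l\in\Lambda+\Lambda$, every $\omega_i^l$ has real part above $1/2$. Removing finitely many elements from $\Lambda$ gives the claim. ∎

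### 2.3 Problem Reformulation in Modal Coordinates

Put
$$v_j=\tilde A^{j+1}E,\qquad X=\sum_{j\ge0}v_jW_j .$$
The vector $X$ is an affine image of the pair (1). Conversely, the pair is in law an affine image of $EW'+X$, where $W'$ is an independent copy of $W$. The classes in Definition 1 are closed under affine maps. Replacing the pair by $X$ thus changes the errors by constant factors and $p$ by at most one, which affects none of our theorems. In Sections 3–5, the errors refer to $X$.

By orthogonal projection, we may restrict approximants to the real span of the $v_j$, which we identify with $\mathbb R^n$. On this space $\tilde A$ is invertible, and $v_0,\dots,v_{n-1}$ is a basis. The eigenvector coordinates are complex linear forms $x_1,\dots,x_n$ with
$$x^\alpha(v_j)=(\lambda^\alpha)^j\qquad\text{for every multi-index }\alpha\ge0 .$$
Define
$$\mathcal Z_m=\{\lambda^\alpha:\alpha\ge0,\ |\alpha|=m\},\qquad \mathcal Z_{\Lambda,m}=\bigcup_{l\in\Lambda,\ l\le m}\mathcal Z_l .$$

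**Lemma 2 (Counting modes).** We have $|\mathcal Z_m|\asymp m^s$. If $\Lambda$ is infinite with bounded gaps, then $|\mathcal Z_{\Lambda,m}|\asymp m^r$ for large $m$. Each annulus $\{\varrho/2<|z|<2\varrho\}$ contains at most $Cm^{r-1}$ points of $\mathcal Z_{\mathbb N,m}$.

*Proof.* The group generated by the $\lambda_i$ is a product of a finite group and $\mathbb Z^r$. Points of $\mathcal Z_{\mathbb N,m}$ have $\mathbb Z^r$-coordinates of size $O(m)$, so there are $O(m^r)$ of them. As $\log|z|$ is a nonzero linear function of these coordinates, the bound for annuli follows too.

For the lower bound, choose $r$ multiplicatively independent eigenvalues. There are at least $cm$ degrees in $\Lambda\cap[m/2,m]$. Each gives at least $cm^{r-1}$ monomials in these eigenvalues, and all their values are distinct.

Finally, $\lambda_n^{-m}\mathcal Z_m$ consists of the monomials of degree at most $m$ in the ratios $\lambda_i/\lambda_n$. The same count gives $|\mathcal Z_m|\asymp m^s$. ∎

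**Lemma 3 (Polynomials on the impulse response).** Let Assumption 2 hold. Let $q=\sum q_\alpha x^\alpha$ be a sum over $D$ multi-indices with $|\alpha|\le m$ and distinct values $\lambda^\alpha$, and let $\max|q_\alpha|=1$. Then $P=|q|^2$ is a real polynomial on $\mathbb R^n$ whose coefficients have absolute sum at most $e^{Cm}$, and
$$\sum_{j\ge0}P(v_j)\ge e^{-CmD}.$$

*Proof.* The coefficient bound follows from $D\le(m+1)^n$. By Assumption 2, the values $\lambda^\alpha$ are at least $e^{-Cm}$ apart. Choose $\alpha$ with $|q_\alpha|=1$ and expand
$$\prod_{\beta\ne\alpha}\frac{z-\lambda^\beta}{\lambda^\alpha-\lambda^\beta}=\sum_{j<D}\ell_jz^j .$$
Then $\sum_j|\ell_j|\le e^{CmD}$ and $q_\alpha=\sum_j\ell_jq(v_j)$. Hence some $|q(v_j)|$ is at least $e^{-CmD}$. ∎

### 2.4 Recap: Four Classical Facts

**(F1)** If $e^h$ is a characteristic function, $h$ is entire, and $\log^+\max_{|z|=\varrho}|h(z)|=o(\varrho)$, then the law is Gaussian (Ostrovskii). Independent summands of a Gaussian variable are Gaussian (Cramér). See Linnik and Ostrovskii (1977, Chapters II and III).

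**(F2)** Independent symmetric random vectors satisfy Lévy's inequality $\mathbb P(\max_i|\xi_i|>t)\le2\,\mathbb P(|\sum_i\xi_i|>t)$ (Ledoux and Talagrand, 1991, Proposition 2.3).

**(F3)** Esseen's inequality states that $\sup_x\mathbb P(|W-x|\le\eta)\le C\eta\int_{|t|\le1/\eta}|\varphi_W(t)|\,dt$ (Petrov, 1995, Chapter 1).

**(F4)** A polynomial of degree $l$ bounded by $1$ on $[-1,1]$ has coefficients of modulus at most $(1+\sqrt2)^l$. This follows from Bernstein's growth estimate and Cauchy's formula.

## 3. Lower Bounds for Arbitrary Germs

We derive two obstructions. One comes from the cumulants of $W$ and the other from its tails. Together they cover every non-Gaussian disturbance.

### 3.1 An Obstruction from Cumulants

Kagan et al. (1973) annihilate the terms of a logarithmic characteristic function one at a time. In the spirit of Sylvester's apolarity, we annihilate all of them with one operator, whose order can be much smaller than $p$. Applying it weakly avoids any assumption on the higher moments of the germs.

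**Lemma 4 (Cumulant inequality).** Let Assumption 2 hold and let $s\ge1$. If $e_{p,d}<1/4$, $\mu_{4m}<\infty$ and $p(m+1)^{d-1}<|\mathcal Z_m|$, then
$$\kappa_{2m}^2\le e^{Cm^{s+1}}\mu_{4m}\,e_{p,d}.$$

*Proof.* Fix $\delta\in(e_{p,d},1/4)$ and $Y$ as in (2) with $\mathcal W_2(X,Y)\le\delta$. Choose $t_0\in(0,1]$ with $t_0^2\sum_j|v_j|^2\le1$, and let $\mathcal B=\{|t|\le t_0\}$.

On $\mathcal B$ we have $|\varphi_X|\ge1/2$ and $|\varphi_X-\varphi_Y|\le\delta$. Thus $G=\log|\varphi_X|$ and $H=\log|\varphi_Y|$ differ by at most $4\delta$ there. Moreover $H=\sum_iH_i$, where $H_i(t)=\log|\varphi_{Z_i}(C_i^\top t)|$. Each $H_i$ is continuous on $\mathcal B$ and constant in the directions orthogonal to $S_i=\operatorname{range}C_i$.

*Step I: An annihilating functional.* Choose one monomial $x^\alpha$ of degree $m$ for each point of $\mathcal Z_m$. Vanishing on $S_i$ imposes at most $(m+1)^{d-1}$ linear conditions on a form of degree $m$. Hence a nonzero combination $q$ of these monomials vanishes on every $S_i$. Normalize it as in Lemma 3 and put $P=|q|^2$. Then
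$$\sum_jP(v_j)\ge e^{-Cm^{s+1}}.\tag{3}$$

Take a fixed smooth compactly supported probability density, rescale it to the ball of radius $t_0/(2m)$, and let $\psi$ be its $2m$-fold convolution. Placing one derivative on each factor gives $\|\partial^\beta\psi\|_1\le(Cm)^{2m}$ for $|\beta|=2m$. Therefore
$$\mathcal F(f)=\int f\,P(\partial)\psi\,dt\qquad\text{satisfies}\qquad|\mathcal F(f)|\le e^{Cm^2}\sup_{\mathcal B}|f| .$$
In orthonormal coordinates adapted to $S_i$, every monomial of $P$ contains a coordinate of $S_i^\perp$. Integrating first in that coordinate gives $\mathcal F(H_i(\tau\,\cdot))=0$ for $|\tau|\le1$. Consequently
$$|\mathcal F(G(\tau\,\cdot))|\le e^{Cm^2}\delta,\qquad|\tau|\le1.\tag{4}$$

*Step II: Extraction of one cumulant.* Let $g=\log|\varphi_W|$. On $[-1,1]$ we have $|\varphi_W-1|\le1/2$ and $|\varphi_W^{(l)}|\le\mu_{4m}^{l/(4m)}$ for $l\le4m$. Faà di Bruno's formula gives $|g^{(4m)}|\le e^{Cm^2}\mu_{4m}$ there. Since $G(t)=\sum_jg(t^\top v_j)$, Taylor's theorem yields, for $t\in\mathcal B$ and $|\tau|\le1$,
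$$\Big|G(\tau t)-\sum_{l=1}^{2m-1}\tau^{2l}G_{2l}(t)\Big|\le e^{Cm^2}\mu_{4m}\tau^{4m},\qquad G_{2l}(t)=\frac{(-1)^l\kappa_{2l}}{(2l)!}\sum_j(t^\top v_j)^{2l}.$$

Put $\eta=(\delta/\mu_{4m})^{1/(4m)}\le1$. By (4), the polynomial $\sum_l\tau^{2l}\mathcal F(G_{2l})$ is bounded by $e^{Cm^2}\delta$ on $[-\eta,\eta]$. Hence (F4) gives
$$|\mathcal F(G_{2m})|\le e^{Cm^2}\delta\eta^{-2m}=e^{Cm^2}\sqrt{\delta\mu_{4m}} .$$
On the other hand, $P(\partial)(t^\top v)^{2m}=(2m)!\,P(v)$. Integration by parts therefore gives $|\mathcal F(G_{2m})|=|\kappa_{2m}|\sum_jP(v_j)$. Apply (3) and let $\delta\downarrow e_{p,d}$. ∎

### 3.2 An Obstruction from Tails

Let $\mathcal T(y)=\mathbb P(|W-W'|>y)$. One large disturbance can move $X$ far from any $p$ given lines through the origin. An approximant built along those lines needs two large terms to follow it. We estimate this event as in the proof of the Hoffmann-Jørgensen inequality.

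**Lemma 5 (Tail inequality).** Let Assumption 2 hold and let $s\ge1$. There is $C_*$ such that, for all $p\ge1$ and $y\ge C_*$,
$$\mathcal T(e^{C_*p}y)\le C_*\mathcal T(y)^{3/2}+C_*e_p^2 .$$

*Proof.* Take an approximant with $d=1$ and error at most $\delta$. Subtracting an independent copy of an optimal coupling gives
$$\hat X=\sum_jv_j\hat W_j,\qquad\hat Y=\sum_{i=1}^pc_i\hat Z_i,\qquad\mathbb E|\hat X-\hat Y|^2\le4\delta^2 .$$
Each sum has independent symmetric terms, and we may take $|c_i|=1$. Let $\Delta(\cdot)$ be the distance to $\bigcup_i\mathbb Rc_i$.

Since $s\ge1$, some ratio $\nu=\lambda_b/\lambda_n$ is not a root of unity. For $0\le j<l\le p$, Assumption 2 gives
$$|x_b(v_j)x_n(v_l)-x_b(v_l)x_n(v_j)|=|\lambda_n|^{j+l}|\nu^j-\nu^l|\ge e^{-Cp}.$$
If $v_j$ and $v_l$ were both within $\theta$ of one line $\mathbb Rc_i$, the left side would be at most $C\theta$. Take $\theta=e^{-C_1p}$ with $C_1$ large. By the pigeonhole principle, some $j\le p$ satisfies $\Delta(v_j)\ge\theta$.

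For $t\ge C$, the event $|\hat X-v_j\hat W_j|\le t$ has probability at least $1/2$ and is independent of $\hat W_j$. Hence
$$\tfrac12\mathcal T(3t/\theta)\le\mathbb P(\Delta(\hat X)>2t)\le\mathbb P(\Delta(\hat Y)>t)+4\delta^2 .$$
If $\Delta(\hat Y)>t$, at least two of the $|\hat Z_i|$ exceed $t/p$. Condition on the first such index and use (F2). For $t\ge2p$, this gives
$$\mathbb P(\Delta(\hat Y)>t)\le\mathbb P\big(\max_i|\hat Z_i|>t/p\big)^2\le C\,\mathbb P\big(|\hat X|>t/(2p)\big)^2+C\delta^2 .$$

Finally, put $C_2=\sum_j|v_j|\rho^{-j/2}$. For $y\ge1$, a union bound and Chebyshev's inequality give
$$\mathbb P(|\hat X|>C_2y)\le\sum_j\mathcal T(y\rho^{-j/2})\le\sum_j\min\{\mathcal T(y),2\rho^j\}\le C\,\mathcal T(y)^{3/4}.$$
Choose $t=2pC_2y$ and let $\delta\downarrow e_p$. ∎

### 3.3 The Lower Bounds

**Theorem 1 (Lower bounds for arbitrary germs).** Let Assumptions 1 and 2 hold and let $s\ge1$.

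(i) If $W$ is not Gaussian, then $e_p\ge\exp(-Cp^{1+1/s})$ for infinitely many $p$.

(ii) Under Assumption 3, this bound holds for all large $p$. More generally, for $1\le d\le s$ and all large $p$,
$$e_{p,d}\ge\exp\big(-Cp^{(s+1)/(s+1-d)}\big).$$

(iii) If $\mathbb P(|W|>y)\ge y^{-b}$ for some $b>0$ and all large $y$, then $e_p\ge e^{-Cp}$ for all large $p$. Thus $p(\delta)\asymp p^W(\delta)\asymp\log(1/\delta)$.

*Proof.* (i) Put $\gamma=1+1/s\le2$. If the claim fails, then
$$p^{-\gamma}\log e_p\to-\infty.\tag{5}$$

We first bound the moments of $W$. The function $f(u)=-\log\mathcal T(e^u)\in[0,\infty]$ is nondecreasing and tends to infinity. Apply Lemma 5 with $y=e^u$ and $p=\lfloor u/(10C_*)\rfloor$. For a large $u_0$ with $f(u_0)>0$, we obtain
$$f(1.1u)\ge\min\{1.3f(u),\,cu^\gamma\},\qquad u\ge u_0 .$$
As $1.1^\gamma<1.3$, induction along $1.1^lu_0$ and monotonicity give $f(u)\ge cu^\gamma$ for $u\ge u_0$. Therefore
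$$\mu_l\le\mathbb E|W-W'|^l\le e^{lu_0}+l\int_{u_0}^\infty e^{lu-cu^\gamma}du\le e^{Cl^{s+1}}.$$

Now apply Lemma 4 with $d=1$ and $p=|\mathcal Z_m|-1\ge cm^s$. By (5), $|\kappa_{2m}|\le e^{-m^2}$ for large $m$. Hence
$$h(z)=2\sum_{m\ge1}\frac{\kappa_{2m}z^{2m}}{(2m)!}$$
is entire of order zero. The formal moment series of $W-W'$ equals $e^h$, so it converges everywhere and $\varphi_{W-W'}(t)=e^{h(it)}$. By (F1), first $W-W'$ and then $W$ is Gaussian, a contradiction.

(ii) By Lemma 2 and the bounded gaps of $\Lambda$, some $m\in\Lambda$ with $m\le Cp^{1/(s+1-d)}$ satisfies $p(m+1)^{d-1}<|\mathcal Z_m|$. Assumption 3 gives $|\kappa_{2m}|\ge c^{2m}$ and $\mu_{4m}\le(Cm)^{4m}$. Lemma 4 yields $e_{p,d}\ge e^{-Cm^{s+1}}$.

(iii) Put $\Theta=e^{C_*p}$ and $a_l=\mathcal T(\Theta^l)$. For large $p$ and all $l\ge1$,
$$\Theta^{-(b+1)l}\le a_l\le\Theta^{-1}.$$
Fix $l_0$ with $(5/4)^{l_0-1}>(b+1)l_0$. Then $a_{l+1}\le a_l^{5/4}$ cannot hold for all $l<l_0$. At an index where it fails, $C_*a_l^{3/2}\le a_{l+1}/2$ for large $p$. Lemma 5 gives
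$$2C_*e_p^2\ge a_{l+1}\ge\Theta^{-(b+1)l_0}.$$
Truncation provides the matching upper bound on $p^W(\delta)$. ∎

For Gaussian disturbances, $n_x$ terms represent (1) exactly, where $n_x$ is the state dimension. Under the hypotheses of Theorem 1, part (i) therefore characterizes them:
$$p(\delta)=o\big((\log(1/\delta))^{s/(s+1)}\big)\quad\Longleftrightarrow\quad W\text{ is Gaussian}.$$
Part (iii) applies to every Student law of finite variance. An analytic density alone thus gives no improvement in order over truncation.

## 4. Lower Bound in the Disturbance Basis

When all germs are copies of $W$, cumulants of different orders are tied to the same coefficients. This permits inhomogeneous test polynomials, which replaces $s$ by $r$. Expressing a squared vanishing polynomial through cumulants is a device of Arras et al. (2017), who use it for scalar sums.

**Theorem 2 (Lower bound for optimized coefficients).** Under Assumptions 1–3, $e_p^W\ge\exp(-Cp^{1+1/r})$ for all large $p$.

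*Proof.* Since $X$ is centered, a constant term only increases the error. Let $Y=\sum_{i=1}^pc_iW_i$ have error $\delta\le1$. Then $\sum_i|c_i|^2=\mathbb E|Y|^2\le C$.

The function $\mathcal K(z)=\log\mathbb Ee^{zW}$ is analytic near zero, with $|\mathcal K(z)|\le|z|^2$. Hence
$$\mathcal K_X(z)=\sum_j\mathcal K(z^\top v_j),\qquad\mathcal K_Y(z)=\sum_i\mathcal K(z^\top c_i)$$
are analytic and bounded by $1/2$ on a polydisc that does not depend on $Y$. On the polydisc of half the radius, an optimal coupling and the Cauchy–Schwarz inequality give
$$|e^{\mathcal K_X(z)}-e^{\mathcal K_Y(z)}|\le|z|\,\mathbb E\Big[|X-Y|\big(|e^{z^\top X}|+|e^{z^\top Y}|\big)\Big]\le C\delta .$$
Thus $|\mathcal K_X-\mathcal K_Y|\le C\delta$ there. The coefficient of $z^\beta$ in this difference is $\kappa_{|\beta|}(\sum_jv_j^\beta-\sum_ic_i^\beta)/\beta!$. Cauchy's estimate and Assumption 3 imply
$$\Big|\sum_jv_j^\beta-\sum_ic_i^\beta\Big|\le e^{Cm^2}\delta\qquad\text{for }|\beta|\in\Lambda+\Lambda,\ |\beta|\le2m.\tag{6}$$

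By Lemma 2, choose $m\le Cp^{1/r}$ with $|\mathcal Z_{\Lambda,m}|>p$. Take $p+1$ monomials $x^\alpha$ with degrees in $\Lambda\cap[1,m]$ and distinct values $\lambda^\alpha$. Some combination $q$ of them, normalized as in Lemma 3, vanishes at every $c_i$. All monomials of $P=|q|^2$ are covered by (6). Hence
$$e^{-Cmp}\le\sum_jP(v_j)-\sum_iP(c_i)\le e^{Cm^2}\delta .$$
Since $m\le Cp^{1/r}\le Cp$, the claim follows. ∎

## 5. Matching Approximations

We keep the first half of the series and adjust later terms so that they also reproduce the cumulants of the discarded part. Cumulant matching for a small remainder is used by Chi (2013) for infinitely divisible laws. Our second construction is an equal-weight quadrature, cf. Peled (2009).

### 5.1 From Moments to the Wasserstein Metric

Split $X=X_{<J}+X_{\ge J}$ at index $J$.

**Lemma 6 (Smoothing).** Under Assumption 4, there is $c_0>0$ such that the following holds for large $J$ and $1\le m\le c_0J$. Let $Y'$ be independent of $X_{<J}$, with $|Y'|\le\rho^{J/2}$ and the same moments as $X_{\ge J}$ up to order $m$. Then
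$$\mathcal W_2(X,X_{<J}+Y')\le e^{-cmJ}.$$

*Proof.* For $b\ge0$, the vectors $v_{bn},\dots,v_{bn+n-1}$ are the image of a fixed basis under $\tilde A^{bn}$. For each $t$, one of them therefore satisfies $|t^\top v_j|\ge e^{-C(b+1)}|t|$. If $c_0$ is small, $X_{<J}$ contains the first $\lceil(m+n+1)/a\rceil$ of these blocks. Thus
$$|\varphi_{X_{<J}}(t)|\le e^{Cm^2}(1+|t|)^{-m-n-1}.$$
For large $J$ we also have $|X_{\ge J}|\le\rho^{J/2}$, so Taylor's theorem gives
$$|\varphi_{X_{\ge J}}(t)-\varphi_{Y'}(t)|\le2(\rho^{J/2}|t|)^m.$$
By Fourier inversion, the densities of $X$ and $X_{<J}+Y'$ differ uniformly by at most $e^{Cm^2}\rho^{mJ/2}$. Both are supported in a fixed ball, where $\mathcal W_2^2$ is bounded by a constant times the total variation distance. The claim follows for small $c_0$. ∎

### 5.2 Adjusting the Germs

**Proposition 1 (Reweighted germs).** Under Assumptions 1 and 4 with $s\ge1$, we have $e_p\le\exp(-cp^{1+1/s})$ for all large $p$.

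*Proof.* Put $J=\lfloor p/2\rfloor$ and $m=\lfloor\varepsilon p^{1/s}\rfloor$ for a small fixed $\varepsilon>0$. Then $m\le\varepsilon p$ and $D=\max_{l\le m}|\mathcal Z_l|\le C\varepsilon p$. Let $\sigma=\sqrt\rho$ and $\theta=\sigma^{p/4}$.

*Step I: Target cumulants.* For $2\le l\le m$, interpolate $z^{p-J}/(1-z)$ on $\mathcal Z_l$ by a polynomial of degree below $|\mathcal Z_l|$. Write it as $\sum_{J\le j<p}w_{j,l}z^{j-J}$. Its coefficients are real because $\mathcal Z_l$ is closed under conjugation. By construction,
$$\sum_{J\le j<p}(1+w_{j,l})z^j=\sum_{j\ge J}z^j,\qquad z\in\mathcal Z_l.\tag{7}$$
The nodes have modulus at most $\sigma^{2l}$. Cauchy's formula on $|z|=\sigma^l$ bounds each divided difference of order $i<D$ by $\sigma^{l(p-J-i)}(1-\sigma)^{-i-2}$. For small $\varepsilon$, Newton's interpolation formula gives
$$|w_{j,l}|\le C^D\sigma^{l(p-J-D)}\le\theta^l .$$

*Step II: Target moments.* Fix $j$ and put $u(z)=\sum_{l=2}^mw_{j,l}\kappa_lz^l/l!$. Define $\Delta_l$ by
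$$\mathbb E[e^{zW}]\,(e^{u(z)}-1)=\sum_{l\ge0}\Delta_l\frac{z^l}{l!}.$$
Then $\Delta_0=0$. Since $|\kappa_l|\le C^ll!$, we have $|u|\le\theta$ on $|z|=m$ for large $p$. As $W$ is bounded, Cauchy's estimate on this circle gives $|\Delta_l|\le e^{Cm}\theta$ for $l\le m$.

*Step III: A law with these moments.* By (F3), $\sup_x\mathbb P(|W-x|\le\eta)\le C\eta^a$. Together with boundedness, this yields
$$\mathbb E\log|W-\zeta|\ge\log^+|\zeta|-C\qquad\text{for all }\zeta\in\mathbb C .$$
A polynomial $h(x)=h_*\prod_i(x-\zeta_i)$ of degree at most $m$ has coefficients $|h_l|\le2^m|h_*|\prod_i\max\{1,|\zeta_i|\}$. Jensen's inequality therefore gives
$$\mathbb E|h(W)|^2\ge e^{-Cm}\max_l|h_l|^2 .$$
Thus the moment matrix $(\mathbb EW^{l+l'})_{0\le l,l'\le m}$ has an inverse of norm at most $e^{Cm}$. There is consequently a real polynomial $h$ with
$$\mathbb E[h(W)W^l]=\Delta_l\quad(0\le l\le m),\qquad|h(W)|\le e^{Cm}\theta<1,$$
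provided $\varepsilon$ is small. Let $Z_j$ have density $1+h$ with respect to the law of $W$. It is centered, and its cumulants are $(1+w_{j,l})\kappa_l$ for $2\le l\le m$.

Take the $Z_j$ independent of each other and of $X_{<J}$, and put $Y'=\sum_{J\le j<p}v_jZ_j$. In modal coordinates, the entries of $v_j^{\otimes l}$ are the numbers $z^j$ with $z\in\mathcal Z_l$. By (7), $Y'$ and $X_{\ge J}$ have equal cumulants, hence equal moments, up to order $m$. As $|Y'|\le C\rho^J$, Lemma 6 applies. ∎

### 5.3 Adjusting Only the Coefficients

**Proposition 2 (Rescaled coefficients).** Under Assumptions 1, 2 and 4, we have $e_p^W\le\exp(-cp^{1+1/r})$ for all large $p$.

*Proof.* Put $J=\lfloor p/2\rfloor$, $I=\lfloor p/4\rfloor$ and $m=\lfloor\varepsilon p^{1/r}\rfloor$ for a small fixed $\varepsilon>0$. List $\mathcal N=\mathcal Z_{\mathbb N,m}$ as $z_1,\dots,z_D$ by nonincreasing modulus. Then $D\le Cm^r\le C\varepsilon p$.

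For $t\in\mathbb R$, let $\Sigma_t$ multiply the coordinate $x_i$ by $|\lambda_i|^t$. This is a real linear map, because conjugate eigenvalues have equal modulus. Given $u\in\mathbb R^D$, set
$$c_{p-I-l}=\Sigma_{u_l}v_{p-I-l},\qquad 0\le l<D,$$
and $c_j=v_j$ for the other $j<p$. Only indices in $[J,p)$ are changed. The cumulants of $Y'=\sum_{J\le j<p}c_jW_j$ and $X_{\ge J}$ agree up to order $m$ if
$$\sum_{l<D}z^{-l}\big(|z|^{u_l}-1\big)=\frac{z^I}{1-z},\qquad z\in\mathcal N.\tag{8}$$
After division by $\log|z|$, this reads $Vu=b-\mathcal R(u)$, where
$$(Vu)(z)=\sum_lu_lz^{-l},\qquad b(z)=\frac{z^I}{(1-z)\log|z|},\qquad\mathcal R(u)(z)=\sum_lz^{-l}\Big(\frac{|z|^{u_l}-1}{\log|z|}-u_l\Big).$$

*Step I: The linear part.* Define
$$\Pi_l=|z_1\cdots z_l|\quad(\Pi_0=1),\qquad\omega(z)=\prod_{z'\in\mathcal N}\max\{1,|z'/z|\},$$
and use the norms $\|u\|=\max_l|u_l|/\Pi_l$ and $\|f\|_*=\max_{z\in\mathcal N}|f(z)|/\omega(z)$. Note that $\Pi_l\le1\le\omega(z)$ and $\Pi_l|z|^{-l}\le\omega(z)$.

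By Lagrange interpolation, $(V^{-1}f)_l$ is the coefficient of $\zeta^l$ in
$$\sum_{z\in\mathcal N}f(z)\prod_{z'\ne z}\frac{1-z'\zeta}{1-z'/z}.$$
In each product, the coefficient of $\zeta^l$ in the numerator has modulus at most $2^D\Pi_l$. If $|z'/z|\notin(1/2,2)$, then $|1-z'/z|\ge\frac12\max\{1,|z'/z|\}$. By Lemma 2, there are at most $Cm^{r-1}$ other factors, and by Assumption 2 each has modulus at least $e^{-Cm}$. The denominator thus has modulus at least $e^{-Cm^r}\omega(z)$. For small $\varepsilon$,
$$\|V^{-1}f\|\le e^{Cm^r}\|f\|_*\le\rho^{-I/4}\|f\|_* .$$

*Step II: A fixed point.* We have $\|b\|_*\le C\rho^I$ and $\mathcal R(0)=0$. On the ball $\|u\|\le\rho^{I/2}$, each bracket in $\mathcal R$ has derivative $|z|^{u_l}-1$, of modulus at most $Cm\rho^{I/2}$. Hence
$$\|\mathcal R(u)-\mathcal R(u')\|_*\le CDm\rho^{I/2}\|u-u'\| .$$
The map $u\mapsto V^{-1}(b-\mathcal R(u))$ preserves real vectors, since the data at conjugate nodes are conjugate. For large $p$, the estimates above make it a contraction of the ball into itself. Its fixed point solves (8) and satisfies $|c_j|\le C|v_j|$. Lemma 6 completes the proof. ∎

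### 5.4 Exact Orders

**Theorem 3 (Optimal number of terms).** Under Assumptions 1, 2 and 4, as $\delta\to0$,
$$p^W(\delta)\asymp\big(\log(1/\delta)\big)^{r/(r+1)},\qquad p(\delta)\asymp\big(\log(1/\delta)\big)^{s/(s+1)}.$$

*Proof.* Assumption 3 holds by Lemma 1. The first claim combines Theorem 2 and Proposition 2. For $s\ge1$, the second combines Theorem 1(ii) and Proposition 1.

If $s=0$, then $\lambda_1^N=\dots=\lambda_n^N$ for some $N\ge1$, and this common value is real. The $v_j$ then lie on at most $N$ lines. Grouping the terms by line gives $e_N=0$. ∎

## 6. Examples

**The reactor example.** Ou et al. (2023, Section 6) consider a uniform disturbance and
$$A=\begin{bmatrix}1.24&0\\0.12&0.2\end{bmatrix},\quad B=\begin{bmatrix}-0.5\\0.5\end{bmatrix},\quad E=\begin{bmatrix}1\\1\end{bmatrix},\quad Q=I_2,\quad R=1 .$$
The data are rational, so Assumptions 2 and 4 both hold. Put
$$\chi(z)=\det(zI_2-A),\qquad \nu(z)=\operatorname{adj}(zI_2-A)B=(0.1-0.5z,\ 0.5z-0.68)^\top.$$
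By the return difference identity, the closed-loop eigenvalues are the stable zeros of $\chi(z)\chi(1/z)+\nu(1/z)^\top\nu(z)$. With $u=z+1/z$, the equation becomes
$$15500u^2-136695u+225719=0 .$$
It gives $\lambda_1\approx0.642$ and $\lambda_2\approx0.155$. Both are excited, because $\tilde AE\approx(0.63,0.93)^\top$ is not parallel to $E$.

The prime $31$ divides the leading coefficient exactly once and divides neither of the others. For any extension of the $31$-adic valuation, the two roots $u$ therefore have valuations $-1$ and $0$. Hence exactly one eigenvalue has nonzero valuation. In a relation $\lambda_1^{\gamma_1}\lambda_2^{\gamma_2}=1$, its exponent must vanish. The other exponent then vanishes too, since $|\lambda_i|<1$. Thus $r=2$ and $s=1$.

For this plant, truncation, optimal coefficients and optimal germs need three different orders of terms:
$$\log(1/\delta),\qquad(\log(1/\delta))^{2/3},\qquad(\log(1/\delta))^{1/2}.$$

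**The role of separation.** Let $A$ be the planar rotation by $\vartheta$, and let $B=Q=I_2$, $R=2I_2$ and $E=(1,0)^\top$. The Riccati solution is $2I_2$, so $\tilde A=A/2$. If $\vartheta/\pi$ is irrational, then $s=1$.

Replacing $\vartheta$ by $\vartheta'\in\pi\mathbb Z/p$ in the series (1) puts all its coefficients on at most $p$ lines. It changes the series by at most $C|\vartheta-\vartheta'|$ in $\mathcal L^2$, with an absolute constant $C$. Therefore
$$e_p\le C\operatorname{dist}(\vartheta,\pi\mathbb Z/p).$$
Given any positive sequence $\varepsilon_p$, Baire's theorem provides an irrational $\vartheta/\pi$ with $e_p\le\varepsilon_p$ for infinitely many $p$. Assumption 2 thus cannot be omitted from Theorem 1(ii), Theorem 1(iii) or Theorem 3.

## 7. Conclusions

We have studied scalar disturbances and diagonalizable closed loops with weakly separated eigenvalues. If $s\ge1$, the logarithmic dimension bound of Ou et al. (2023) has optimal order for polynomially heavy tails, even against independent terms with arbitrary laws. For bounded disturbances with polynomial Fourier decay, it can be lowered exactly to a fractional power of the logarithm. The multiplicative relations among the closed-loop eigenvalues determine that power.

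We do not claim that Theorem 1(ii) is sharp for $d\ge2$. Our bounds also do not cover bases containing products of different germs, vector disturbances, or Jordan blocks.
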